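# Loop Summarization with Finite-Monoid Affine Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silverman and Kincaid showed that a loop expressed in linear rational arithmetic has a computable best abstraction as a rational vector addition system with resets (ℚ-VASR). This paper extends their theorem to systems of affine updates whose matrices generate a finite monoid. Among unguarded affine systems over ℚ, these are exactly the ones whose reachability relation is definable in linear integer/rational arithmetic. For any loop in that logic with $n$ variables, we compute a finite-monoid abstraction that is at least as precise as every ℚ-VASR abstraction and every finite-monoid abstraction of dimension at most $n$. The construction is monotone, and its output is a best finite-monoid abstraction whenever the loop has one. Loops free of equality guards always have one. For general loops, existence is undecidable, and one two-variable loop has no sound decidable summary that is as precise as all of its finite-monoid abstractions.

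## 1 Introduction

A loop analysis is easier to rely on when its precision can be stated in advance. Silverman and Kincaid [21] obtain such a statement by abstracting a loop into a simple machine and then solving the machine exactly. Their main theorem says that a transition formula in linear rational arithmetic has a computable *best* ℚ-VASR abstraction. Pimpalkhare and Kincaid have since treated integer arithmetic, recursive procedures, lossy counters and semi-linear sets of increments [19, 20].

In all of these machines, a step either keeps or erases each counter before adding to it. The update matrices are therefore commuting projections, which excludes swaps, rotations and most combinations of transfers. Reachability results are available for the much larger class of affine systems whose matrices generate a finite monoid [4]. To use them with a precision guarantee, one needs best abstractions in that class.

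The construction of [21] does not carry over, because it relies on each counter having just two possible behaviors along a path. A finite-monoid abstraction may have any dimension and any finite monoid, and it may record arbitrarily many of the loop's past equality tests.

We address this in two steps. First, we filter the finite-monoid systems by a *degree*, defined by matrix identities, and compute a best abstraction under each degree bound. Second, we show that a loop with $n$ variables either has no best finite-monoid abstraction or has one of degree at most $n$.

The contributions are these:

- An algorithm that computes, for every formula of linear integer/rational arithmetic and every $m$, a best abstraction of degree at most $m$. Every ℚ-VASR has degree at most 1. For $m=n$, the output is a best finite-monoid abstraction whenever one exists (Theorem 1).
- An exact criterion for existence, met by every loop that is free of equality guards (Theorem 2).
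- An extension to labeled programs and sets of increments. For the same labels and path language, it is at least as precise as the lossy and semi-linear abstractions of [19, 20], and sometimes strictly more precise (Proposition 2).
- Two limits. No sound decidable summary matches all finite-monoid abstractions of a certain fixed loop (Theorem 3), and the existence of a best finite-monoid abstraction is undecidable (Theorem 4).

The results concern computability and precision. We make no claim of efficiency and report no implementation.

### 1.1 Outline

The following loop models a robot on a grid. The pair $(x,y)$ is the position of its base in the robot's own frame, $c$ counts steps, and $w$ accumulates a sensor reading.

```
while (*) do
  if (*) then  w := w + x;  x := x - 1;  c := c + 1     // step
  else         (x, y) := (y, -x)                        // turn
```

Suppose that all variables start at zero and we want to prove $|x|+|y|\le c$. Both branches have invertible matrices, so a linear term tracked by a ℚ-VASR must be fixed by both matrices. Only multiples of $c$ qualify. The best ℚ-VASR abstraction thus says nothing about $x$ and $y$.

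Our algorithm can start here from the two affine maps themselves. The step matrix $A$ has infinitely many powers, and the difference of two distinct powers has the $w$-axis as its column space. Every finite-monoid abstraction must ignore this direction, so the algorithm divides it out. The remaining matrices act on $(x,y,c)$ and generate a monoid with four elements. With $\rho$ denoting the quarter turn, the summary is

$$\exists k_1,\dots,k_4\in\mathbb N.\quad c'=c+\sum_j k_j\ \wedge\ \bigvee_{i=0}^3 (x',y')=\rho^i(x,y)+(k_1-k_2,\;k_3-k_4).$$

This implies the bound, and no finite-monoid abstraction of any dimension gives a stronger summary.

## 2 Background

As in [21], ∃LIRA formulas are built from linear equations and inequalities over ℚ using conjunction, disjunction, and existential quantifiers over ℚ or ℤ. The fragment without integer quantifiers is ∃LRA. A **transition formula** of dimension $n\ge1$ is an ∃LIRA formula $F(\mathbf x,\mathbf x')$. We identify it with the relation it defines on $\mathbb Q^n$ and write $F^*$ for its reflexive transitive closure.

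**Definition 1.** A **rational affine vector addition system** (ℚ-AVAS) of dimension $d\ge0$ is a finite set $V\subseteq\mathbb Q^{d\times d}\times\mathbb Q^d$ of *transformers*. It has a transition $u\to_V Au+a$ for each $(A,a)\in V$ and $u\in\mathbb Q^d$. Its matrices generate a monoid $M(V)$, and $V$ is **finite-monoid** if $M(V)$ is finite. It is a **ℚ-VASR** if all its matrices are diagonal with entries in $\{0,1\}$.

The next notions are those of [21]. A matrix $S$ is a **linear simulation** from one transition system to another if $u\to v$ in the first implies $Su\to Sv$ in the second. An **abstraction** of $F$ is a pair $(S,V)$ in which $S$ is a linear simulation from $F$ to $V$. Its **summary** is the relation $S\mathbf x\to_V^*S\mathbf x'$, which contains $F^*$.

We write $(S,V)\preceq(\tilde S,\tilde V)$ if $TS=\tilde S$ for some linear simulation $T$ from $V$ to $\tilde V$. The first summary is then contained in the second. A member of a class of abstractions is **best** if it is $\preceq$ every member.

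Finite-monoid systems are the largest class of ℚ-AVAS whose reachability relations can be expressed in the logic.

**Proposition 1.** *For a ℚ-AVAS $V$, the relation $\to_V^*$ is ∃LIRA-definable if and only if $M(V)$ is finite. In that case a defining formula is computable.*

The "if" direction is the rational counterpart of a result in [4]. Our algorithm also uses three classical theorems. Let

$$s_r(X_1,\dots,X_r)=\sum_{\pi}\operatorname{sgn}(\pi)\,X_{\pi(1)}\cdots X_{\pi(r)},$$

where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.

- **Amitsur–Levitzki [1].** The polynomial $s_{2m}$ vanishes on rational matrices of size at most $m$.
- **McNaughton–Zalcstein [15].** A finitely generated monoid of rational matrices is finite if each of its elements has finitely many powers.
- **Shirshov [14, Ch. 7].** Fix a finite ordered alphabet and integers $p,r\ge2$. Every sufficiently long word has a factor that is either the $p$-th power of a nonempty word or *$r$-divided*. The latter means that it is a product of $r$ nonempty words, and every nonidentity permutation of these words gives a lexicographically smaller product.

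## 3 Approximating loops with finite-monoid systems

Let $\omega_m$ be the least common multiple of the finitely many positive integers $j$ whose Euler totient is at most $m$.

**Definition 2.** Let $m\ge1$. An **$m$-defect** of $V$ is a matrix of the form

$$A^{m+\omega_m}-A^m\qquad\text{or}\qquad s_{2m}(A_1,\dots,A_{2m}),$$

with $A,A_1,\dots,A_{2m}\in M(V)$. We say that $V$ has **degree at most $m$** if all its $m$-defects are zero.

**Lemma 1.** *A system of degree at most $m$ is finite-monoid. Every ℚ-VASR, and every finite-monoid system of dimension at most $m$, has degree at most $m$.*

A degree bound restricts neither the dimension nor the number of transformers. Algorithm 1 computes a best abstraction under such a bound. It splits $F$ into affine components, builds a system that maps into every candidate, and removes directions that every candidate ignores. Sections 3.1 and 3.2 define its operations.

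> **Algorithm 1:** $\alpha_m(F)$
>
> **Input:** a transition formula $F$ of dimension $n$ and an integer $m\ge1$
>
> 1. Compute the components $R_1,\dots,R_k$ of $F$.
> 2. $\mathcal L=(S,(A_i,a_i)_{i\le k})\gets\mathit{free}(n,k,m)$.
> 3. $\mathcal L\gets\mathcal L/\{Sv-A_iSu-a_i : i\le k,\ (u,v)\text{ in an affine basis of }R_i\}$.
> 4. While $\mathcal L$ has a nonzero $m$-defect $D$, set $\mathcal L\gets\mathcal L/\{\text{columns of }D\}$.
> 5. Return the simulation matrix and the set of transformers of $\mathcal L$.

**Theorem 1.** *Let $F$ be an ∃LIRA transition formula of dimension $n$, and let $m\ge1$. Algorithm 1 terminates, and $\alpha_m(F)$ is best among the abstractions of $F$ of degree at most $m$. Moreover:*

1. *$\alpha_m(F)$ is finite-monoid. It is $\preceq$ every ℚ-VASR abstraction of $F$ and every finite-monoid abstraction of $F$ of dimension at most $m$.*
2. *If $F\models G$, then $\alpha_m(F)\preceq\alpha_m(G)$.*
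3. *If $F$ has a best finite-monoid abstraction, with no bound on dimension or degree, then $\alpha_n(F)$ is one.*
4. *If $F$ is free of equality guards (Definition 3), then it has a best finite-monoid abstraction.*

All proofs are in Section 7.

### 3.1 Decomposing transition formulas

**Lemma 2.** *From $F$ one can compute pairwise incomparable nonempty affine subspaces $R_1,\dots,R_k\subseteq\mathbb Q^{2n}$ that cover $F$ and have the following property: whenever finitely many affine subspaces cover $F$, each $R_i$ lies in one of them. This family is unique.*

We call the $R_i$ the **components** of $F$. A transformer $(A,a)$ **covers** a relation $R$ via $S$ if $Sv=ASu+a$ for all $(u,v)\in R$. By Lemma 2, $(S,V)$ is an abstraction of $F$ exactly when each component is covered via $S$ by some transformer of $V$.

**Definition 3.** $F$ is **free of equality guards** if each component has domain $\mathbb Q^n$.

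For example, this holds for a disjunction of conjunctive ∃LRA formulas none of which entails a nontrivial affine equation on the unprimed variables. Inequality guards and nondeterministic updates are allowed.

### 3.2 Free systems and quotients

A **labeled system** $\mathcal L=(S,(A_i,a_i)_{i\le k})$ consists of a $d\times n$ matrix and $k$ transformers of dimension $d$. A **morphism** $\mathcal L\to\tilde{\mathcal L}$ is a matrix $T$ such that

$$TS=\tilde S,\qquad TA_i=\tilde A_iT,\qquad Ta_i=\tilde a_i\qquad(i\le k).$$

A morphism witnesses $\preceq$ between the underlying pairs.

**Lemma 3.** *One can compute a labeled system $\mathit{free}(n,k,m)$ that has a morphism to every labeled system of degree at most $m$ with the same $n$ and $k$.*

For a finite set $Z\subseteq\mathbb Q^d$, let $W$ be the least subspace that contains $Z$ and is invariant under all $A_i$. It is computable by repeatedly adding images. The **quotient** $\mathcal L/Z$ is the labeled system induced on $\mathbb Q^d/W$.

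**Lemma 4.** *The projection $\mathcal L\to\mathcal L/Z$ is a morphism. A morphism $\mathcal L\to\tilde{\mathcal L}$ that vanishes on $Z$ induces a morphism $\mathcal L/Z\to\tilde{\mathcal L}$. There is an algorithm that finds a nonzero $m$-defect of $\mathcal L$ or reports that there is none.*

The free system is very large, but it is not needed when $F$ is free of equality guards. In that case, line 2 may take $S=I_n$ and, for each $i$, any affine map whose graph lies in $R_i$. The dimension then never exceeds $n$. This is the variant used in Section 1.1.

### 3.3 Existence of best abstractions

Let $U$ be the sum of the row spaces of $S$ over all finite-monoid abstractions $(S,V)$ of $F$. Let $P$ be an $r\times n$ matrix whose rows form a basis of $U$. The **visible components** of $F$ are the inclusion-maximal spaces among

$$\{(Pu,Pv):(u,v)\in R_i\},\qquad i\le k.$$

**Theorem 2.** *A transition formula $F$ has a best finite-monoid abstraction if and only if every visible component has domain $\mathbb Q^r$. In that case it has a best one of dimension $r\le n$.*

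Algorithm 1 does not test this condition. Its guarantee needs only the dimension bound.

## 4 Control flow and sets of increments

Following [19, 20], we now describe a program by transition formulas $F_1,\dots,F_k$ of dimension $n$ and a language $\Lambda\subseteq\{1,\dots,k\}^*$ of permitted paths.

A **set abstraction** is a tuple $(S,(A_i,B_i)_{i\le k})$, where each $B_i\subseteq\mathbb Q^d$ is ∃LIRA-definable and contains $Sv-A_iSu$ for all $(u,v)\in F_i$. Its steps with label $i$ are $u\to A_iu+b$ for $b\in B_i$. Its degree is determined by its matrices as before.

Morphisms are as in Section 3.2, with $TB_i\subseteq\tilde B_i$ in place of $Ta_i=\tilde a_i$. A morphism sends runs to runs with the same labels, so it gives an inclusion of summaries along any $\Lambda$.

**Proposition 2.** *Given $F_1,\dots,F_k$ and $m\ge1$, one can compute a set abstraction of degree at most $m$ that has a morphism to every set abstraction of degree at most $m$. For context-free $\Lambda$, its summary along $\Lambda$ is effectively ∃LIRA-definable.*

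Ordinary, lossy and semi-linear VASR abstractions are set abstractions with diagonal 0/1 matrices. Their sets $B_i$ are points, translated orthants and semi-linear sets, respectively. For the same labels and language, the summary of Proposition 2 is therefore contained in each of theirs.

*Example 1.* The containment can be strict. Label the two branches of the robot loop, and take any set abstraction whose turn matrix $A$ is idempotent. Consider the turns

$$u_1=(1,0,0,0)\to v_1=(0,-1,0,0),\qquad u_2=v_1-u_1\to v_2=(-1,1,0,0),$$

in coordinates $(x,y,c,w)$. Their increments take the abstract state $0$ to

$$A(Sv_1-ASu_1)+(Sv_2-ASu_2)=Sv_2.$$

The state $v_2$ violates $|x|+|y|\le c$, so none of these abstractions proves the bound. Proposition 2 with $m=3$ does, because the abstraction in Section 1.1 has dimension 3.

## 5 Limits of finite-monoid abstraction

The hypothesis of Theorem 1(3) cannot be dropped, even if we compare only summaries and allow any decidable relation as the output.

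**Theorem 3.** *There is a two-dimensional ∃LRA formula $F$ such that no decidable relation contains $F^*$ and is contained in the summary of every finite-monoid abstraction of $F$.*

The hypothesis also cannot be checked.

**Theorem 4.** *It is undecidable whether a given ∃LRA transition formula has a best finite-monoid abstraction.*

## 6 Related work

*Vector addition systems.* Silverman and Kincaid [21] introduced the preorder $\preceq$ and best ℚ-VASR abstractions, using the reachability results of Haase and Halfon [12]. Pimpalkhare and Kincaid [19] compute best VASR abstractions of labeled programs with integer arithmetic, so we do not claim the passage from ∃LRA to ∃LIRA as new. Context-free path languages and sets of increments come from [19, 20]. Our advance is in the permitted matrices. The semi-linear summary of [20] is computable in polynomial time, a guarantee that we do not match.

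*Finite monoids.* Finiteness of the matrix monoid is a standard condition for exact acceleration [5, 10], and Boigelot [5] studies its necessity for a single map. Blondin et al. [4] prove that integer affine systems with finite monoids have semi-linear reachability relations. These works take the affine system as given.

*Best abstractions.* Zhu and Kincaid [22] compute best abstractions by a single partial affine map, through repeated dimension reduction. They also show that $x'=x\wedge x=0$ has no best abstraction by a single total affine map, which anticipates the role of guards in Theorem 2. Cyphert and Kincaid [9] compute best solvable polynomial abstractions. Kincaid and Zhu [13] give a categorical account of analyses of this kind.

*Proof techniques.* Lemma 5 below is a known decomposition [6]. Components are the irreducible components in the linear Zariski topology of [2]. Monniaux proved that the existence of polyhedral invariants is undecidable for guarded programs, first with a quadratic guard [16] and then with linear guards [17]. Lemma 8 is a variant for unguarded matrices, tailored to our reduction. It uses a quadratic encoding in the spirit of [16] and a restart matrix in the spirit of [3]. The decomposition of lattice points in the proof of Theorem 4 is standard [7].

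## 7 Proofs

### 7.1 Cells and reachability

A **cell** is a set $L+C\subseteq\mathbb Q^p$, where $L=b+\mathbb Np_1+\dots+\mathbb Np_s\subseteq\mathbb Z^p$, and $C\subseteq[0,1)^p$ is nonempty and defined by a conjunction of linear constraints. Convexity is taken over ℚ.

**Lemma 5.** *Every ∃LIRA-definable set is effectively a finite union of cells.*

*Proof.* Put the formula in prenex form with integer coefficients. Write the vector of variables as $z+f$, with $z$ integral and the entries of $f$ in $[0,1)$. The entries of $f$ belonging to integer variables are zero.

In an atom comparing $c\cdot(z+f)$ with an integer, the term $c\cdot f$ is bounded. Split into the finitely many cases $c\cdot f=j$ and $j<c\cdot f<j+1$, for integers $j$. In each case the atom becomes a condition on $z$ alone. Disjunctive normal form now gives a finite union of products of a Presburger set and a convex polyhedral set. Project the quantified variables out of both factors. By [11], the first factor is effectively a finite union of sets of the form $L$. ∎

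**Lemma 6.** *Let $X$ be a cell or a nonempty convex set. If finitely many affine subspaces cover $X$, then one of them contains $\operatorname{aff}(X)$.*

*Proof.* There is an affine surjection $\psi:\mathbb Q^t\to\operatorname{aff}(X)$ that maps a product of $t$ infinite subsets of ℚ into $X$. For convex $X$, choose an affine basis $c,c+q_1,\dots,c+q_t$ inside $X$, and give the $q_i$ coefficients in $[0,1/t]$. For a cell, do this for $C$, translate by $b$, and add the periods with coefficients in ℕ.

Suppose that no covering subspace contains $\operatorname{aff}(X)$. For each of them, choose an affine function that vanishes on it but not on all of $\operatorname{aff}(X)$. Their product, composed with $\psi$, is a nonzero polynomial that vanishes on a product of infinite sets. This is impossible. ∎

**Lemma 7.** *Let $A_1,\dots,A_k$ generate a finite monoid $M$, let $B_1,\dots,B_k$ be ∃LIRA-definable, and let $\Lambda$ be context-free. Reachability along $\Lambda$ by the steps $u\to A_iu+b$, $b\in B_i$, is effectively ∃LIRA-definable.*

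*Proof.* A run with labels $i_1,\dots,i_t$ and increments $b_1,\dots,b_t$ takes $u$ to

$$A_{i_t}\cdots A_{i_1}u+\sum_h A_{i_t}\cdots A_{i_{h+1}}b_h.$$

Form the graph on $M$ with an edge $(E,i)$ from $E$ to $EA_i$. The reversed label sequence traces a path from $I$, and each use of the edge $(E,i)$ contributes an element of $EB_i$. Thus $u$ reaches $v$ exactly when

$$v=E_0u+\sum_{E,i}E\,y_{E,i},$$

where $y_{E,i}$ is a sum of $t_{E,i}$ elements of $B_i$, and the $t_{E,i}$ are the edge counts of a path from $I$ to $E_0$ whose reversed label sequence is in $\Lambda$.

For each $E_0$, these paths form a context-free language. By Parikh's theorem [18], their edge counts form an effectively Presburger-definable set.

It remains to express "$y$ is a sum of $t$ elements of $B_i$", with $t$ a variable. By distributing the summands among cells, we may assume that $B_i=L+C$. For $t=0$ the sum is zero. For $t\ge1$, convexity shows that the sums form the set $tb+\sum_j\mathbb Np_j+tC$. The set $tC$ is defined by multiplying the constant terms in the constraints of $C$ by $t$, which keeps them linear. ∎

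**Proof of Proposition 1.** If $M(V)$ is finite, apply Lemma 7 with singleton sets and all words.

Conversely, suppose that $\to_V^*$ is a finite union of cells $L_l+C_l$. Let $D_l$ be the direction space of $\operatorname{aff}(C_l)$. The states reachable from any fixed state lie in $\mathbb Z[1/N]^d$ for some $N$, so they contain no nondegenerate rational segment. A nonzero vector $(0,v)\in D_l$ would give such a segment, through a relative interior point of a translate of $C_l$. Hence $\dim D_l\le d$.

For $A\in M(V)$, choose $a$ so that the graph $\Gamma$ of $u\mapsto Au+a$ lies in $\to_V^*$. The part of $\Gamma$ over $[0,1]^d$ is bounded, so finitely many spaces $z+\operatorname{aff}(C_l)$ with integral $z$ cover it. By Lemma 6, one of them contains $\Gamma$. Comparing dimensions gives $D_l=\{(u,Au):u\in\mathbb Q^d\}$. Thus $|M(V)|$ is at most the number of cells. ∎

### 7.2 The algorithm

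**Proof of Lemma 1.** The first claim follows from McNaughton–Zalcstein. The monoid of a ℚ-VASR consists of commuting idempotents, so both kinds of defect vanish.

Let $V$ be finite-monoid of dimension at most $m$. The minimal polynomial of $A\in M(V)$ has degree at most $m$ and divides some $X^s(X^t-1)$ with $t\ge1$. It is therefore a power of $X$ times distinct cyclotomic polynomials, each factor of degree at most $m$. So it divides $X^m(X^{\omega_m}-1)$. Defects of the second kind vanish by Amitsur–Levitzki. ∎

**Proof of Lemma 2.** Decompose $F$ into cells. The affine hull of a cell is $b+\operatorname{span}(p_1,\dots,p_s)+\operatorname{aff}(C)$, which is computable by linear programming. Keep the maximal hulls. Lemma 6 gives the covering property. Two families with this property refine each other, and both are antichains, so they are equal. ∎

The same argument shows that if $F$ is a finite union of convex sets, its components are among their affine hulls. This justifies the example after Definition 3.

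**Proof of Lemma 3.** Call a word over $\{1,\dots,k\}$ *reduced* if it has no factor $u^{m+\omega_m}$ with $u$ nonempty and no $2m$-divided factor. By Shirshov's theorem there are finitely many reduced words. They are closed under taking factors, so we can list them by increasing length, stopping at the first length that has none.

Rewrite any other word, at an offending factor, by one of the rules

$$u^{m+\omega_m}\mapsto u^m,\qquad w_1\cdots w_{2m}\mapsto-\sum_{\pi\ne\mathrm{id}}\operatorname{sgn}(\pi)\,w_{\pi(1)}\cdots w_{\pi(2m)}.$$

Each resulting word is smaller in the length-lexicographic order. Any fixed strategy therefore computes, for each word $w$, a linear combination $\sum_v c_{w,v}v$ of reduced words. Write $\tilde A_w$ for the product of the matrices named by $w$, in the order written. Both rules are valid in a system of degree at most $m$, so in such a system

$$\tilde A_w=\sum_v c_{w,v}\tilde A_v.\tag{1}$$

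The free system has basis vectors $[v,g]$, where $v$ is reduced and $g$ is one of the symbols $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_k$. With $\varepsilon$ the empty word, put

$$Se_j=[\varepsilon,\xi_j],\qquad a_i=[\varepsilon,\eta_i],\qquad A_i[w,g]=\sum_v c_{iw,v}[v,g].$$

Given $\tilde{\mathcal L}$ of degree at most $m$, define $T[w,\xi_j]=\tilde A_w\tilde Se_j$ and $T[w,\eta_i]=\tilde A_w\tilde a_i$. Then $TS=\tilde S$ and $Ta_i=\tilde a_i$, and (1) gives $TA_i=\tilde A_iT$. ∎

**Proof of Lemma 4.** The projection is a morphism by construction. If $T$ is a morphism, then $TA_i=\tilde A_iT$ makes $\ker T$ invariant under all $A_i$. So $Z\subseteq\ker T$ implies $W\subseteq\ker T$, and $T$ descends to the quotient.

To search for a defect, enumerate the monoid breadth first, and test $A^{m+\omega_m}=A^m$ on each new element. If the monoid is infinite, some test fails, by McNaughton–Zalcstein. If the enumeration finishes without a failure, evaluate $s_{2m}$ on all tuples of elements. ∎

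**Proof of Theorem 2.** Two finite-monoid abstractions can be combined by stacking their simulation matrices and pairing their transformers block-diagonally. The result is again a finite-monoid abstraction. Since $U$ has finite dimension, there is one, $(\hat S,\hat V)$, whose rows span $U$.

The matrix $P$ is surjective, and the simulation matrix of each finite-monoid abstraction equals $JP$ for a unique $J$. Write $\hat S=\hat JP$. Then $\hat J$ has rank $r$, so it has a left inverse $K$.

Let $Q_1,\dots,Q_l$ be the visible components. By Lemma 2, $(JP,V)$ is an abstraction exactly when each $Q_j$ is covered via $J$ by a transformer of $V$. Choose $(A_j,a_j)\in\hat V$ covering $Q_j$. Write the domain of $Q_j$ as $\{y:G_jy=c_j\}$, with $G_j$ of size $r\times r$. Since $\hat J$ is injective, the covering equation determines $y'$ from $y$. Hence

$$Q_j=\{(y,y'):G_jy=c_j\ \text{ and }\ \hat Jy'=A_j\hat Jy+a_j\}.\tag{2}$$

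*Suppose that all domains are $\mathbb Q^r$.* Then $Q_j$ is the graph of an affine map $y\mapsto B_jy+b_j$. These maps form a system $V^\circ$, and $(P,V^\circ)$ is an abstraction. From $\hat JB_j=A_j\hat J$ we get $B_w=KA_w\hat J$ for each word $w$, so $M(V^\circ)$ is finite.

If $(JP,V)$ is any finite-monoid abstraction, each graph $Q_j$ is covered via $J$ by a transformer of $V$. This says that $J$ is a linear simulation from $V^\circ$ to $V$. Thus $(P,V^\circ)$ is best.

*Suppose instead that some domain is proper,* say $G_1\ne0$. Assume that $(J^\circ P,V^\circ)$ is a best finite-monoid abstraction. Choose $(B,b)\in V^\circ$ covering $Q_1$, and choose $s<t$ with $B^s=B^t$.

We build an abstraction that remembers the last $t$ guard values. Its states are $(u,z_1,\dots,z_t)$, where $u$ is a state of $\hat V$ and each $z_h\in\mathbb Q^r$. Its simulation matrix is $\tilde S=\tilde JP$, where $\tilde Jy=(\hat Jy,0,\dots,0)$. Its $j$-th transformer $(\tilde A_j,\tilde a_j)$ is

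$$u'=A_ju+a_j,\qquad z_1'=G_jKu-c_j,\qquad z_{h+1}'=z_h.$$

By (2), this transformer covers via $\tilde J$ precisely the pairs in $Q_j$, so we have an abstraction of $F$. Each block of a product of the $\tilde A_j$ is $0$, $I$, $E$ or $G_jKE$ for some $j$ and some $E\in M(\hat V)$. Its monoid is therefore finite.

Let $T$ witness that $(J^\circ P,V^\circ)$ is $\preceq$ this abstraction, so that $TJ^\circ=\tilde J$. Lemma 6, applied to the graph of $(B,b)$, gives a $j$ with $TB=\tilde A_jT$ and $Tb=\tilde a_j$. The $j$-th transformer then covers $Q_1$. Hence $Q_1\subseteq Q_j$, and $j=1$ by maximality. It follows that

$$\tilde A_1^s\tilde S=TB^sJ^\circ P=TB^tJ^\circ P=\tilde A_1^t\tilde S.$$

The $z_t$-block on the left is zero because $s<t$. On the right it is $G_1K\hat S=G_1P\ne0$. This is a contradiction. ∎

**Proof of Theorem 1.** Call a labeled system a *candidate* if it has degree at most $m$ and its $i$-th transformer covers $R_i$ for each $i$. We show that $\mathcal L$ always has a morphism $T$ to each candidate $\tilde{\mathcal L}$.

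After line 2, this is Lemma 3. In the variant at the end of Section 3.2, $T=\tilde S$ is a morphism because the chosen graphs lie in the $R_i$. For a vector removed in line 3,

$$T(Sv-A_iSu-a_i)=\tilde Sv-\tilde A_i\tilde Su-\tilde a_i=0.$$

For a defect $D$ in line 4, we have $TD=\tilde DT=0$, where $\tilde D$ is the corresponding defect of the candidate. In both cases Lemma 4 preserves the claim.

Each iteration of line 4 lowers the dimension, so the algorithm terminates with a system of degree at most $m$. After line 3, the $i$-th transformer covers $R_i$, and later quotients preserve this. The output is therefore an abstraction of $F$.

Now let $(\tilde S,\tilde V)$ be any abstraction of degree at most $m$. Choosing a transformer of $\tilde V$ that covers each $R_i$ gives a candidate. The morphism to it shows $\alpha_m(F)\preceq(\tilde S,\tilde V)$.

Item 1 follows from Lemma 1. Item 2 holds because $\alpha_m(G)$ is an abstraction of $F$ of degree at most $m$. For item 3, Theorem 2 provides a best finite-monoid abstraction of dimension at most $n$, and $\alpha_n(F)$ is $\preceq$ it by item 1. For item 4, surjectivity of $P$ gives each visible component the domain $\mathbb Q^r$, so Theorem 2 applies. ∎

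**Proof of Proposition 2.** Run only lines 2 and 4 of Algorithm 1. By the preceding argument, the result has degree at most $m$ and has a morphism to every labeled system of degree at most $m$. Replace each $a_i$ by

$$B_i=\{Sv-A_iSu:(u,v)\in F_i\}.$$

Given a set abstraction $(\tilde S,(\tilde A_i,\tilde B_i)_i)$ of degree at most $m$, take the morphism $T$ to the labeled system $(\tilde S,(\tilde A_i,0)_i)$. Then

$$TB_i=\{\tilde Sv-\tilde A_i\tilde Su:(u,v)\in F_i\}\subseteq\tilde B_i.$$

Definability follows from Lemma 7. ∎

### 7.3 The limits

A FRACTRAN program is a finite list of positive fractions. It maps a positive integer $N$ to the product $g(N)$ of $N$ with the first fraction that gives an integer, and it stops if there is none. Conway [8] gives one program with the following property. For every partial computable function $f$ there is an integer $c_f$ such that, whenever $f(e)$ is defined, the program started at $N_e=c_f2^{2^e}$ stops at $2^{2^{f(e)}}$.

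Choose a $\{0,1\}$-valued $f$ with no total computable extension, and put $E_i=f^{-1}(i)$. No decidable set contains $E_0$ and is disjoint from $E_1$. For $e\in E_0$, the orbit of $N_e$ ends at 2. For $e\in E_1$, it is finite and avoids 2, since it ends at 4 and $g(2)$ is undefined.

Let $p$ be the product of the denominators. Which fraction applies depends only on $N\bmod p$. Hence there are a set $\Omega\subseteq\{0,\dots,p-1\}$ and integers $a_j>0$ and $b_j\ge0$ such that

$$g(ps+j)=a_js+b_j\qquad(j\in\Omega),$$

and $g$ is undefined on the other residues.

**Proof of Theorem 3.** The following formula runs $g$ backwards:

$$F=(x'=x+p\wedge y'=y-1)\ \vee\ \bigvee_{j\in\Omega}(y=0\wedge x'=j\wedge a_jy'+b_j=x).$$

Call the first disjunct a *shift* and the others *tests*. Test $j$ followed by $s$ shifts can end at $(N,0)$ exactly when $N=ps+j$, and it then starts at $(g(N),0)$. By induction, a run with $h\ge1$ tests that ends at $(N,0)$ is at $(g^h(N),0)$ just before its first test. Shifts decrease $y$, so a run from $(2,0)$ to $(N,0)$ is empty or begins with a test. Thus $F^*$ relates $(2,0)$ to $(N_e,0)$ exactly when 2 is in the orbit of $N_e$.

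Let $e\in E_1$, and choose $t\ge1$ such that $g^t(N_e)$ is undefined. Define an abstraction on $(x,y,z_1,\dots,z_t)$ whose simulation matrix pads with zeros. The shift leaves the $z_h$ unchanged, and test $j$ becomes

$$x'=j,\qquad y'=(x-b_j)/a_j,\qquad z_1'=y,\qquad z_{h+1}'=z_h.$$

Each matrix is the identity or strictly lower triangular, so the monoid is finite.

Suppose that its summary relates $(2,0)$ to $(N_e,0)$. The abstract run ends with all $z_h=0$, so $y=0$ held before each of its last $t$ tests, or before all of them if there are fewer. If there are at least $t$ tests, a suffix is a run of $F$ with $t$ tests, contrary to the choice of $t$. Otherwise the whole run is a run of $F$, contrary to $e\in E_1$.

A relation as in the theorem would therefore contain $((2,0),(N_e,0))$ for every $e\in E_0$ and for no $e\in E_1$. It cannot be decidable. ∎

**Lemma 8.** *From $e$ one can compute a finite set $\mathcal M$ of rational $8\times8$ matrices with these properties. If $e\in E_0$, every bounded $\mathcal M$-invariant set is contained in $\{0\}$. If $e\in E_1$, there is a nonempty $\mathcal M$-invariant polytope $\Pi=-\Pi\ne\{0\}$ with rational vertices.*

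*Proof.* All norms are maximum norms or the operator norms they induce. Put $\nu(x,y)=(1,x,y,x^2,xy,y^2)$. Define linear maps and linear forms on $\mathbb Q^6$ by

$$L\nu(x,y)=\nu(x-p,y+1),\qquad L_j\nu(x,y)=\nu(a_jy+b_j,0),$$
$$q_j\nu(x,y)=(x-j)^2,\qquad q\nu(x,y)=1-2(x-2)^2-2y^2,$$

for $j\in\Omega$. Let the integer $c\ge1$ bound their norms, and put $\kappa=4c^2$. Add a coordinate $\pi$ that penalizes wrong guesses of the residue:

$$M(v,\pi)=(Lv,\kappa\pi),\qquad M_j(v,\pi)=(L_jv,\kappa\pi+q_jv),\qquad\lambda(v,\pi)=qv-\kappa\pi.$$

Call a vector *reachable* if a product of $M$ and the $M_j$ takes $w_0=(\nu(N_e,0),0)$ to it. Reachable vectors have the form $(\nu(x,y),\pi)$ with $x,y\in\mathbb Z$ and $\pi\in\mathbb N$. Those with $\pi=0$ are exactly

$$u_N(s)=(\nu(N-ps,s),0),\qquad N\text{ in the orbit of }N_e,\quad s\in\mathbb N.$$

If $e\in E_0$, then $u_2(0)$ is reachable and $\lambda u_2(0)=1$. If $e\in E_1$, then $\lambda\le0$ on all reachable vectors.

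*An invariant cone.* For $e\in E_1$, we construct a finitely generated rational cone $C\ni w_0$ that is invariant under $M$ and the $M_j$ and on which $\lambda\le0$.

Let $D=\{(v,\pi):\|v\|\le2c\pi\}$. On $D$ we have $\lambda\le(2c^2-\kappa)\pi\le0$. Each successor $(v',\pi')$ of a point of $D$ satisfies $\pi'\ge2c^2\pi\ge\|v'\|$, so $D$ is invariant.

The leading coefficient of the quadratic polynomial $u_N(s)$ is $(\mu,0)$, where $\mu=(0,0,0,p^2,-p,1)$. We have $q\mu<0$ and $\|L_j\mu\|\le cp^2<2c\,q_j\mu$. Hence $(\mu,0)$ lies in the open cone

$$O=\{u:\lambda u<0\ \text{ and }\ M_ju\in\operatorname{int}D\text{ for all }j\}.$$

Let $\Delta$ denote the forward difference in $s$. Both $u_N(s)/s^2$ and $\Delta u_N(s)/(2s)$ tend to $(\mu,0)$, and $\Delta^2u_N(s)=(2\mu,0)$. Since the orbit is finite, there is an $s_0$ such that $u_N(s_0)$, $\Delta u_N(s_0)$ and $\Delta^2u_N(s_0)$ lie in $O$ for all $N$ in it.

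Let $C_N$ be the cone generated by these three vectors. The map $M$ adds the second to the first, adds the third to the second, and fixes the third. So $MC_N\subseteq C_N$, and $C_N$ contains $u_N(s)$ for all $s\ge s_0$. Also $M_jC_N\subseteq D$, and $\lambda\le0$ on $C_N$.

Let $Z$ be the set of reachable vectors outside $D$ and all the $C_N$. We claim that $Z$ is finite. Its members with $\pi=0$ have $s<s_0$. Any other member is reached from a first vector with positive penalty, of the form $M_ju_N(s)$. Here $s<s_0$, as otherwise the run would have entered $D$. From each of these finitely many vectors onward, $\pi/\|v\|$ grows by a factor of at least $\kappa/c\ge4$ per step, because $q_j\ge0$ on reachable vectors. All runs from them thus enter $D$ within a bounded number of steps, which proves the claim.

The cone $C$ generated by $D$, the $C_N$ and $Z$ has the required properties.

*The matrices.* For any $e$, choose a rational $\epsilon>0$ such that $\epsilon M$, $\epsilon M_j$, $\epsilon\lambda$ and $\epsilon w_0$ have norm at most 1. Put $w=(\epsilon w_0,1)\in\mathbb Q^8$. Let $\mathcal M$ consist of the following maps of $z=(u,r)\in\mathbb Q^7\times\mathbb Q$:

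$$z\mapsto(\epsilon Mu,r),\qquad z\mapsto(\epsilon M_ju,r),\qquad z\mapsto(r+\epsilon\lambda u)\,w,\qquad z\mapsto z_hw\quad(h\le8).$$

If $e\in E_0$, a run of length $t$ to $u_2(0)$, followed by the third map, sends $w$ to $(1+\epsilon^{t+2})w$. By the last family of maps, an invariant set with a nonzero point contains a nonzero multiple of $w$. Such a set is unbounded.

If $e\in E_1$, let $\Pi$ be the convex hull of $\pm\big((C\cap[-1,1]^7)\times\{1\}\big)$. The first two families preserve this generating set. The remaining maps send it into the segment $[-w,w]\subseteq\Pi$, because $1+\epsilon\lambda u\in[0,1]$ for $u\in C\cap[-1,1]^7$ and all coordinates have absolute value at most 1. ∎

**Proof of Theorem 4.** Given $e$, take $\mathcal M$ from Lemma 8 and an integer $H\ge2$ such that $HM$ is integral for all $M\in\mathcal M$. Use $H$ blocks $\mathbf x_1,\dots,\mathbf x_H$ of eight variables, and define

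$$F_e=\bigvee_{M\in\mathcal M,\ h\le H}\Big(\mathbf x_1=\dots=\mathbf x_H\ \wedge\ \mathbf x_h'=HM^{\mathsf T}\mathbf x_1\ \wedge\bigwedge_{i\ne h}\mathbf x_i'=0\Big).$$

Each disjunct is a linear subspace. For $\gamma,\delta\in(\mathbb Q^8)^H$, the disjunct $(M,h)$ entails $\gamma\cdot\mathbf x'=\delta\cdot\mathbf x$ exactly when

$$\delta_1+\dots+\delta_H=HM\gamma_h.\tag{3}$$

*Let $e\in E_0$,* and let $(S,V)$ be a finite-monoid abstraction of $F_e$. The set $X$ of rows of the matrices $ES$, for $E\in M(V)$, is finite. By Lemma 6, each disjunct is covered by some $(A,a)\in V$, and $a=0$ because the disjunct contains the origin. Thus the disjunct entails $ES\mathbf x'=EAS\mathbf x$.

It follows that for every $\gamma\in X$ and every $(M,h)$, some $\delta\in X$ satisfies (3). The convex hull of all blocks of members of $X$ is therefore bounded and $\mathcal M$-invariant. Lemma 8 forces $S=0$. So $r=0$ in Theorem 2, and $F_e$ has a best finite-monoid abstraction.

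*Let $e\in E_1$.* Scale the invariant polytope so that $\Pi=8\Pi_0$, where $\Pi_0$ has integral vertices. Put $Y=\Pi\cap\mathbb Z^8$.

Every integral point of $H\Pi$ is a sum of $H$ points of $Y$. Indeed, by Carathéodory's theorem, a point of $t\Pi_0$ is a nonnegative combination of at most nine vertices, with coefficients summing to $t$. For $t\ge9$, one coefficient is at least 1, and subtracting that vertex leaves a point of $(t-1)\Pi_0$. Descend from $t=8H$ to $t=8$, and group the removed vertices in eights.

For $\gamma\in Y^H$, the vector $HM\gamma_h$ is an integral point of $H\Pi$, so (3) has a solution $\delta\in Y^H$. Let $S$ have the members of $Y^H$ as its rows. For each disjunct, take the transformer that copies coordinate $\delta$ into coordinate $\gamma$, for one chosen solution $\delta$ per $\gamma$. Every row of these matrices is a unit vector, so they generate a finite monoid. This is a finite-monoid abstraction of $F_e$.

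For a vertex $b\ne0$ of $\Pi$, the row $(b,-b,0,\dots,0)$ lies in $Y^H$, and hence in $U$. It is nonzero and vanishes on the domain of every disjunct. Every visible component therefore has a proper domain, and there is at least one visible component. By Theorem 2, $F_e$ has no best finite-monoid abstraction.

A decision procedure for existence would thus separate $E_0$ from $E_1$, which is impossible. ∎
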